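# Optimistic Confounding-Robust Fitted-Q-Iteration under Coverage of the True Environment Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logged decisions in health care and operations often depend on variables that were never recorded. A sensitivity model turns this confounding into a set of plausible environments, and robust fitted-Q-iteration targets the maximin value over that set. Existing guarantees need the data to cover the adversarial environments in the set, which can cost a factor exponential in the horizon $T$. We show that only the true environment has to be covered. From $n$ trajectories, an optimistic procedure finds a policy whose true value is at least the maximin value minus $\tilde O(T\sqrt{C\Lambda\log N/n})$. Here $C$ is the concentrability coefficient of the true environment, $\Lambda$ is the sensitivity parameter, and $N$ is the size of the function classes. When $C\ge4T$, this rate is minimax optimal in all five parameters. On such problems the least-squares iteration of Bruns-Smith and Zhou (2023) can need exponentially many trajectories. Our value guarantee needs completeness only for the ordinary Bellman operator. Under robust completeness, the same estimator satisfies a finite-sample form of their Bellman-error bound, without a known behavior policy or a density assumption.

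**Key words:** offline reinforcement learning, sensitivity analysis, concentrability, optimism

## 1. Introduction

When experiments are infeasible, sequential treatment rules must be learned from records of past decisions. If those decisions used unrecorded information, the observed transitions differ from the ones a new rule would face. Bruns-Smith and Zhou (2023), henceforth BZ, bound this discrepancy with the marginal sensitivity model and solve the resulting robust Markov decision process (MDP) by fitted-Q-iteration (FQI). Their main result, Theorem 2, bounds the robust Bellman error at rate $1/n$, up to approximation error and an asymptotic remainder. A concentrability assumption then converts this into a policy guarantee.

Their assumption does not name the transition kernel under which policies must be covered, and the choice matters.

EXAMPLE 1 (ACCUMULATING COMPLICATIONS). Two treatments are assigned by a fair coin. In each period a patient suffers a complication with probability $1/4$, whatever the treatment, and the state counts complications. Every policy is well covered. Yet an analyst who allows $\Lambda=3$ must entertain an environment with complication probability $1/2$. Its typical states appear in the data with probability exponentially small in $T$.

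Known analyses pay for covering such hypothetical environments. We avoid that cost by proving directly what a maximin policy is meant to deliver: *in the environment where it is deployed, the learned policy earns at least the maximin value, up to estimation error.* Our bound holds simultaneously for every environment in the ambiguity set, each with its own coverage coefficient. Taking the worst environment recovers the usual guarantee on worst-case regret. Taking the true one gives a polynomial guarantee on problems where every method needs exponentially many trajectories for small worst-case regret.

Section 2 sets up the problem and Section 3 describes the method. Section 4 gives the main guarantee (Theorem 1), a matching lower bound (Theorem 2), and three exponential lower bounds that explain its form (Theorem 3). Proofs are in the appendices.

### 1.1. Related Work

*Sequential decisions with unobserved confounders.* Kallus and Zhou (2020) and BZ study sequential versions of the sensitivity model of Tan (2006). The analysis of BZ treats the behavior policy as known. It assumes bounded densities, regression stability, $o_p(n^{-1/4})$ quantile estimation, and robust Bellman completeness. For policy evaluation, Bennett et al. (2024, Theorem 3.4) give a finite-sample bound. It uses robust completeness, a quantile oracle accurate in supremum norm, and coverage under the worst-case kernel.

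*Robust offline reinforcement learning.* Panaganti et al. (2024) assume coverage over all policies and all kernels in a divergence ball. Pessimism reduces this to one policy, but still over all kernels (Shi and Chi 2022, Blanchet et al. 2023). Nominal coverage has been used for total-variation sets with a fail state (Panaganti et al. 2022), a structure absent here. He et al. (2025) show that a mismatch between nominal and worst-case visitation makes online robust learning exponentially hard. Theorem 3(a) is an offline counterpart, and Theorem 3(b) parallels a result of Cui and Du (2022) for games.

*Optimism and testing.* In online learning, optimism secures the value of a game against the opponent actually faced (Brafman and Tennenholtz 2002, Lim et al. 2013, Xie et al. 2020). We bring that idea to confounded offline data, which contain no samples from the deployment kernel. Optimism over a set of plausible value functions, with the associated telescoping identity, follows Jiang et al. (2017) and Jin et al. (2021). Critic classes follow Antos et al. (2008), and estimation by pairwise tests follows Birgé (2006).

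*Lower bounds.* Xi and Xie (2026) prove a quadratic horizon lower bound for unconfounded independent transitions by masking slowly exiting states with quickly exiting ones. Theorem 2 uses this device. It handles whole trajectories and obtains the joint dependence on $T$, $C$, $\Lambda$ and $N$.

## 2. Problem Setup and Characterization

### 2.1. Data and ambiguity set

The action set is finite and $t=0,\dots,T-1$. We observe $n$ independent trajectories with rewards $R_t=r_t(S_t,A_t,S_{t+1})\ge0$. Returns are scaled to lie in $[0,1]$; in the units of BZ, values are multiplied by $TB_R$. Let $\mu_t$ be the law of $(S_t,A_t)$, $\|\cdot\|$ the $L^2(\mu_t)$ norm, and $\mathbb E_n$ the sample average. Write $P_t^{\rm obs}$ for the observed kernel and $p_t(s,a)=\Pr(A_t=a\mid S_t=s)$.

For $\Lambda\ge1$, the ambiguity set $\mathcal P$ consists of all kernel sequences with
$$\frac{dP_t(\cdot\mid s,a)}{dP_t^{\rm obs}(\cdot\mid s,a)}=p_t+(1-p_t)W_t,\qquad \Lambda^{-1}\le W_t\le\Lambda,\qquad \mathbb E_{\rm obs}[W_t\mid s,a]=1.$$

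ASSUMPTION 1 **(Sensitivity model).** *Policies that use only the observed state face an MDP with the observed initial law and an unknown kernel $P^\star\in\mathcal P$.*

BZ (Propositions 1–3) derive this from the marginal sensitivity model together with either memoryless confounding, or observed Markov marginals and faithfulness.

Let $V_P^\pi$ be the expected return of $\pi$ under $P$. Put $\bar V^\pi=\inf_{P\in\mathcal P}V_P^\pi$ and $\bar V^*=\sup_\pi\bar V^\pi$. With $\nu_t^{P,\pi}$ the law of $(S_t,A_t)$ under $P$ and $\pi$, define
$$C_P(\pi)=\max_t\big\|d\nu_t^{P,\pi}/d\mu_t\big\|^2\in[1,\infty].$$
This is at most the supremum of the density ratio, which is the coefficient in BZ's Assumption 7.

### 2.2. The robust Bellman operator

For a continuation value $v$, put $Y=R_t+v(S_{t+1})$ and
$$\mathcal T_t^Pv=\mathbb E_P[Y\mid s,a],\qquad \bar{\mathcal T}_tv=\inf_{P\in\mathcal P}\mathcal T_t^Pv.$$
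The recursion $v_T^*=0$, $q_t^*=\bar{\mathcal T}_tv_{t+1}^*$, $v_t^*=\max_aq_t^*$ gives $\bar V^*=\mathbb E v_0^*(S_0)$ (Iyengar 2005). Suppressing $t$ and $v$, and taking expectations under the observed law, define
$$\psi(y,z)=z+\Lambda^{-1}(y-z)_+-\Lambda(z-y)_+,$$
$$m=\mathbb E[Y\mid s,a],\qquad \rho=\inf_W\mathbb E[WY\mid s,a],\qquad \rho_z=\mathbb E[\psi(Y,z(s,a))\mid s,a].$$
The next two facts are known (Rockafellar and Uryasev 2000, Dorn et al. 2021, BZ).

LEMMA 1 **(Closed form).** *We have $\bar{\mathcal T}v=pm+(1-p)\rho$ and $\rho_z\le\rho\le m$. If $z$ is a conditional $1/(1+\Lambda)$-quantile of $Y$, then $\rho_z=\rho$, and a minimizing $W$ equals $\Lambda$ on $\{Y<z\}$ and $\Lambda^{-1}$ on $\{Y>z\}$.*

LEMMA 2 **(Sharpness).** *With two actions and $0<p_t<1$, every $P\in\mathcal P$ is the true kernel of a model with memoryless confounders that obeys the marginal sensitivity model and generates the observed law.*

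## 3. Method

### 3.1. Candidates and critics

We allow two treatments of the behavior policy.

- **(M) Modeled.** A finite class of policies $\Pi_t$ contains $p_t$. Let $\hat p_t$ minimize $\mathbb E_n\sum_a(p'(S_t,a)-\mathbb I[A_t=a])^2$ over $p'\in\Pi_t$. A candidate is a pair $f=(q^f,z^f)$ that models the robust Q function and the quantile. A known behavior policy is the case $|\Pi_t|=1$.
- **(F) Free.** Nothing is assumed about $p_t$. A candidate is a triple $f=(q^f,z^f,h^f)$, where $h^f$ models $\rho$.

At each time we have a class $\mathcal F_t$ of candidates and a class $\mathcal G_t$ of *critics* of the same form. The classes of BZ correspond to $\mathcal F_t=\mathcal G_t=\mathcal Q\times\mathcal Z$. Put $v^f=\max_aq^f$, $\mathcal V_t=\{v^f:f\in\mathcal F_t\}$ and $\mathcal V_T=\{0\}$.

### 3.2. One-sided comparisons

Let
$$\Gamma(u,u',\xi)=(u-u')_+\Big(\frac{u+u'}2-\xi\Big).$$
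This is half the excess squared loss of $u$ over $u'$ in predicting $\xi$, counted only where $u$ is larger. Functions below are evaluated at $(S_t,A_t)$ unless shown otherwise. In setting (M), define
$$\hat L_t(f,g;v)=\mathbb E_n\Gamma\big(q^f,\,q^g,\,\hat p_tY+(1-\hat p_t)\psi(Y,z^f)\big).$$
The third argument is BZ's pseudo-outcome. The candidate claiming the higher value supplies the quantile, so by Lemma 1 a wrong quantile can only weaken its claim.

In setting (F), let $\tilde q=q^g+(h^f-h^g)_+$, and let $\tilde a=\tilde a(S_t)$ maximize $(q^f-\tilde q)(S_t,\cdot)$. Define
$$\hat L_t(f,g;v)=\mathbb E_n\Gamma\big(h^f,h^g,\psi(Y,z^f)\big)+\mathbb E_n\Gamma\big(q^f(S_t,\tilde a),\tilde q(S_t,\tilde a),\tilde Y\big),$$
where $\tilde Y=Y$ if $A_t=\tilde a$, and $\tilde Y=h^f(S_t,\tilde a)$ otherwise. No propensity appears.

### 3.3. Optimistic selection

**Algorithm 1** Optimistic Confounding-Robust Fitted-Q-Iteration, with tolerance $\eta$

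1. Call $f_t\in\mathcal F_t$ *compatible* with $v\in\mathcal V_{t+1}$ if, for every $g\in\mathcal G_t$,
$$\hat L_t(f_t,g;v)\le\eta\qquad\text{and}\qquad \hat L_t(g,f_t;v)\ge-\eta.$$
2. For $t=T-1,\dots,0$, keep each $f_t$ that is compatible with the value function of some kept $f_{t+1}$, and record that successor. At $t=T-1$ use $v=0$.
3. Choose the kept $\hat f_0$ with the **largest** $\mathbb E_nv^{\hat f_0}(S_0)$. Follow its successors to obtain $\hat f_1,\dots,\hat f_{T-1}$.
4. Return their Q functions $\hat q_t$, their values $\hat v_t$, and the greedy policy $\hat\pi$.

The algorithm uses no sample splitting and no knowledge of $P^\star$ or its coverage.

## 4. Analysis and guarantees

ASSUMPTION 2 **(Bounded finite classes).** *All components of candidates and critics take values in $[0,1]$, and $Y\in[0,1]$ for every $v\in\mathcal V_{t+1}$. The sets $\mathcal F_t\cup\mathcal G_t$ and $\Pi_t$ have at most $N$ elements.*

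We measure separately how far a candidate overstates and understates the robust backup of $v$. In setting (M),
$$\mathrm{over}_t(f;v)=\|(q^f-\bar{\mathcal T}_tv)_++\rho-\rho_{z^f}\|^2,\qquad \mathrm{under}_t(f;v)=\|(\bar{\mathcal T}_tv-q^f)_+\|^2.$$
In setting (F), with $b^f=q^f-pm-(1-p)h^f$,
$$\mathrm{over}_t(f;v)=\|(h^f-\rho_{z^f})_+\|^2+\mathbb E\max_a\big(b^f(S_t,a)\big)_+^2,$$
$$\mathrm{under}_t(f;v)=\|(\rho-h^f)_+\|^2+\mathbb E\max_a\big(-b^f(S_t,a)\big)_+^2.$$
Let $\mathrm{err}_t=\mathrm{over}_t+\mathrm{under}_t$. It vanishes when the components of $f$ equal their targets.

ASSUMPTION 3 **(Approximate realizability).** *Some sequence $f_t^\circ\in\mathcal F_t$, with values $v_t^\circ$ and $v_T^\circ=0$, has $\mathrm{err}_t(f_t^\circ;v_{t+1}^\circ)\le\epsilon$ for all $t$.*

Write $V^\circ=\mathbb Ev_0^\circ(S_0)$. If the classes contain the robust solution, we take $\epsilon=0$ and $V^\circ=\bar V^*$.

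DEFINITION 1 (COMPLETENESS ERRORS). With maxima over $t$ and $v\in\mathcal V_{t+1}$, let
$$\bar\epsilon=\max_{t,v}\min_{g\in\mathcal G_t}\mathrm{err}_t(g;v),\qquad \epsilon_P=\max_{t,v}\min_{g\in\mathcal G_t}\Big\{\mathrm{under}_t(g;v)+\|(q^g-\mathcal T_t^Pv)_+\|^2\Big\}.$$

The first quantity is the robust completeness error, including approximation of the quantile. The second satisfies $\epsilon_P\le2\bar\epsilon$ by Lemma 4 below. In setting (M), $\epsilon_P=0$ as soon as each $v$ has a critic lying *anywhere between* $\bar{\mathcal T}_tv$ and $\mathcal T_t^Pv$.

Fix $\delta\in(0,1)$ and set
$$\ell=\log(6TN^4/\delta),\qquad \kappa=136\Lambda\ell/n,\qquad D(f,g)=\|(q^f-q^g)_+\|^2.$$

PROPOSITION 1 **(Comparison inequality).** *Under Assumption 2, in either setting, the following hold with probability at least $1-\delta$. For all $t$, all $f,g\in\mathcal F_t\cup\mathcal G_t$ and all $v\in\mathcal V_{t+1}$,*
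$$\tfrac1{16}D(f,g)-4\,\mathrm{under}_t(g;v)-\kappa\;\le\;\hat L_t(f,g;v)\;\le\;4\,\mathrm{over}_t(f;v)-\tfrac1{16}D(f,g)+\kappa.\tag{1}$$
*Also, $|(\mathbb E_n-\mathbb E)v(S_0)|\le\sqrt{\ell/(2n)}$ for all $v\in\mathcal V_0$.*

THEOREM 1 **(Optimistic FQI guarantee).** *Under Assumptions 2 and 3, in either setting, run Algorithm 1 with $\eta=4\epsilon+\kappa$. With probability at least $1-\delta$ its output exists and satisfies both of the following.*

*(i) Simultaneously for every $P\in\mathcal P$,*
$$V_P^{\hat\pi}\ \ge\ V^\circ-12\,T\sqrt{C_P(\hat\pi)\,(\epsilon+\epsilon_P+\kappa)}.$$

*(ii) The robust Bellman error obeys*
$$\mathcal E(\hat q):=\frac1T\sum_t\|\hat q_t-\bar{\mathcal T}_t\hat v_{t+1}\|^2\le256(\epsilon+\bar\epsilon+\kappa).$$

Taking $P=P^\star$ gives our main conclusion.

COROLLARY 1 **(Coverage of the true environment suffices).** *Suppose also that Assumption 1 holds, the classes contain the robust solution, $\epsilon_{P^\star}=0$, and $C_{P^\star}(\pi)\le C$ for all $\pi$. Then with probability at least $1-\delta$,*
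$$V_{P^\star}^{\hat\pi}\ \ge\ \bar V^*-140\,T\sqrt{\frac{C\Lambda\log(6TN^4/\delta)}n}.$$

*Proof sketch.* Optimism makes the claimed value $\mathbb E\hat v_0(S_0)$ at least $V^\circ$, up to sampling error. This step changes no measure, and it is where the usual analysis needs an adversarial kernel. The amount by which $\hat\pi$ misses its claim under $P$ is a sum of residuals along trajectories of $P$ itself. Only their positive parts matter, and the one-sided comparisons control those.

REMARK 1 (ORDINARY COMPLETENESS). Robust backups are generally nonlinear even in linear models, so robust completeness is restrictive. Suppose instead, in setting (M), that the true environment is linear, as in BZ's warm-starting extension. Precisely, let $\mathcal T_t^{P^\star}v=\langle\theta_{t,v},\phi\rangle$ for all $v\in\mathcal V_{t+1}$, with known features $\phi\in\mathbb R^d$, $|\phi|\le1$ and $|\theta_{t,v}|\le B$. Use a $1/n$-net of linear functions, clipped to $[0,1]$, as critics, with $z^g=0$. Then $\epsilon_{P^\star}\le2/n^2$ and $\log|\mathcal G_t|\le d\log(1+2Bn)$. The candidates need only contain the robust solution.

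REMARK 2 (RECOVERING THE USUAL GUARANTEE). If $\mathcal G_t=\mathcal F_t$, choosing best approximations backward in time verifies Assumption 3 with $\epsilon=\bar\epsilon$. Part (ii) is then a finite-sample form of BZ's Theorem 2, with a larger constant on the approximation error. With $\bar C=\sup_{P,\pi}C_P(\pi)$, Appendix B.2 shows that $\bar V^*-V^\circ\le T\sqrt{2\bar C\epsilon}$. Part (i) then gives $\bar V^*-\bar V^{\hat\pi}=O(T\sqrt{\bar C(\bar\epsilon+\kappa)})$.

### 4.1. Optimality of the rate

Call a problem *well specified* if it has two actions, a known behavior policy, memoryless confounders obeying the marginal sensitivity model, and classes $\mathcal F_t=\mathcal G_t$ that satisfy Assumption 2 and contain the robust solution, with $\bar\epsilon=0$. A learner maps the data and the classes to a possibly randomized Markov policy.

THEOREM 2 **(Minimax lower bound).** *There is an absolute constant $c>0$ with the following property. Let $T\ge2$, $C\ge4T$, $\Lambda\ge1$, and let $d,n$ be positive integers. For every learner there is a well-specified problem with $N=2^d$ and $d\nu_t^{P^\star,\pi}/d\mu_t\le C$ for all $t,\pi$, on which*
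$$\mathbb E\big[\bar V^*-V_{P^\star}^{\hat\pi}\big]\ge c\min\Big\{1,\ T\sqrt{C\Lambda d/n}\Big\}.$$
*For every estimator taking values in the classes, there is such a problem on which $\mathbb E\,\mathcal E(\hat q)\ge c\min\{1/(CT^2),\Lambda d/n\}$.*

For $d\ge\log(nT)$, Corollary 1 with $\delta=1/(2n)$ matches the first bound up to a constant. The second bound shows that a uniform Bellman-error guarantee over these problems must be linear in $\Lambda$. The logarithmic dependence in BZ's Corollary 1 therefore does not extend to them.

### 4.2. What coverage of the true environment cannot give

THEOREM 3 **(Exponential lower bounds).** *Fix $\Lambda>1$ and let $\gamma=(\Lambda-1)/(4\Lambda+4)$. There is $n_0(\Lambda)$ such that, whenever $n_0\le n\le\frac1{100}e^{2\gamma^2(T-2)}$, the following hold on well-specified problems with $N=2$.*

*(a) For every learner there is a problem with $\sup_\pi C_{P^\star}(\pi)\le4$ and $\mathbb E[\bar V^*-\bar V^{\hat\pi}]\ge\gamma/3$.*

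*(b) For every learner there is a problem with a maximin policy $\pi^*$ such that $C_{P^\star}(\pi^*)\le4$ and $\mathbb E[\bar V^*-V_{P^\star}^{\hat\pi}]\ge\gamma/3$.*

*(c) There is a problem with $\sup_\pi C_{P^\star}(\pi)\le4$ on which BZ's least-squares iteration (their equation (8)), given exact quantiles, has $\bar V^*-V_{P^\star}^{\hat\pi}=\gamma/2$ with probability at least $1/10$.*

By (a), Corollary 1 cannot be strengthened to worst-case regret. In particular, BZ's conversion of Bellman error into worst-case regret fails if their concentrability assumption refers only to the true or the observed kernel. By (b), coverage of a maximin policy alone is insufficient. By (c), Algorithm 1 improves exponentially on their algorithm, and not only on its analysis.

## 5. Conclusion

A policy learned from confounded data can secure the maximin value when only the true environment is covered, and optimism does so at the minimax rate. Two questions remain. Algorithm 1 makes $O(TN^3)$ comparisons, and we do not have an implementation by regression oracles. Our matching lower bound concerns setting (M) with $C\ge4T$, and we do not determine the exact rate outside that range.

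## Appendix A: Proofs for Section 2

*Proof of Lemma 1.* Every feasible $W$ has $\mathbb E[WY\mid s,a]=z+\mathbb E[W(Y-z)\mid s,a]\ge\rho_z$, and $W=1$ gives $\rho\le m$. Let $z$ be the quantile and define $W$ as stated off $\{Y=z\}$. Assigning $\Lambda^{-1}$ on that set gives conditional mean at most one, and assigning $\Lambda$ gives at least one. Some intermediate value is therefore feasible, and it attains equality. The formula for $\bar{\mathcal T}$ follows from the definition of $\mathcal P$. ∎

*Proof of Lemma 2.* The case $\Lambda=1$ is trivial. Otherwise we use the randomized-response decomposition of Kairouz et al. (2015). Given the state, let $U$ be action-valued with $\Pr(U=a\mid A=a)=\Lambda/(1+\Lambda)$. Conditioning on $U$ multiplies the treatment odds by $\Lambda^{\pm1}$.

Under action $a$, give the next state density $(\Lambda-W)/(\Lambda-1)$ if $U=a$, and $(\Lambda W-1)/(\Lambda-1)$ otherwise, relative to $P^{\rm obs}(\cdot\mid s,a)$. These densities average to $1$ given $A=a$ and to $W$ given $A\ne a$. Unconditionally they average to $p+(1-p)W$. Drawing $U_t$ afresh given $S_t$, and then $A_t$ given $(S_t,U_t)$, completes the model. ∎

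## Appendix B: Proofs for Optimistic FQI

### B.1. Auxiliary lemmas

LEMMA 3 **(One-sided concentration).** *Let $(X,\xi)$ be random, with $\xi\in[1-\Lambda,1]$ and $\bar\xi=\mathbb E[\xi\mid X]$. Let $u\in[0,1]$ and $u'\ge0$ be fixed functions of $X$, and let $w=(u-u')_+$. For $n$ independent copies, with probability at least $1-2e^{-\ell}$,*
$$\tfrac18\mathbb Ew^2-2\mathbb E(\bar\xi-u')_+^2-\tfrac{8\Lambda\ell}n\le\mathbb E_n\Gamma(u,u',\xi)\le2\mathbb E(u-\bar\xi)_+^2-\tfrac18\mathbb Ew^2+\tfrac{8\Lambda\ell}n.$$

LEMMA 4 **(Residuals).** *In both settings, $\|(q^f-\bar{\mathcal T}_tv)_+\|^2\le2\,\mathrm{over}_t(f;v)$ and $\|(\bar{\mathcal T}_tv-q^f)_+\|^2\le2\,\mathrm{under}_t(f;v)$.*

### B.2. Proof of Theorem 1

Work on the event of Proposition 1. By (1) and Assumption 3, every critic $g$ satisfies $\hat L_t(f_t^\circ,g;v_{t+1}^\circ)\le\eta$ and $\hat L_t(g,f_t^\circ;v_{t+1}^\circ)\ge-\eta$. Hence every $f_t^\circ$ is kept, and the output exists. The optimistic choice gives
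$$\mathbb E\hat v_0(S_0)\ge V^\circ-\sqrt{2\ell/n}\ge V^\circ-\sqrt\kappa/8.\tag{2}$$

Since $\hat f_t$ is compatible with $\hat v_{t+1}$, inequality (1) yields, for every $g\in\mathcal G_t$,
$$D(\hat f_t,g)\le64\epsilon+32\kappa+64\,\mathrm{under}_t(g;\hat v_{t+1}),\tag{3}$$
$$D(g,\hat f_t)\le64\epsilon+32\kappa+64\,\mathrm{over}_t(g;\hat v_{t+1}).\tag{4}$$

*Part (i).* Fix $P\in\mathcal P$, and choose the critic attaining the minimum in $\epsilon_P$ for $\hat v_{t+1}$. By (3),
$$\|(\hat q_t-\mathcal T_t^P\hat v_{t+1})_+\|^2\le2D(\hat f_t,g)+2\|(q^g-\mathcal T_t^P\hat v_{t+1})_+\|^2\le128(\epsilon+\epsilon_P+\kappa).$$
Under $\hat\pi$ we have $\hat q_t(S_t,A_t)=\hat v_t(S_t)$. Telescoping and Cauchy–Schwarz give
$$\mathbb E\hat v_0(S_0)-V_P^{\hat\pi}=\sum_t\mathbb E_{\nu_t^{P,\hat\pi}}\big[\hat q_t-\mathcal T_t^P\hat v_{t+1}\big]\le T\sqrt{128\,C_P(\hat\pi)(\epsilon+\epsilon_P+\kappa)}.$$
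Combine this with (2), using $C_P(\hat\pi)\ge1$ and $\sqrt{128}+1/8<12$. The event does not depend on $P$.

*Part (ii).* Choose $g$ with $\mathrm{err}_t(g;\hat v_{t+1})\le\bar\epsilon$. Adding (3) and (4) gives $\|\hat q_t-q^g\|^2\le128\epsilon+64\kappa+64\bar\epsilon$. Lemma 4 gives $\|q^g-\bar{\mathcal T}_t\hat v_{t+1}\|^2\le2\bar\epsilon$. Each term of $\mathcal E(\hat q)$ is therefore at most $256\epsilon+128\kappa+132\bar\epsilon$. ∎

For Remark 2, let $P^\circ\in\mathcal P$ attain $\bar{\mathcal T}_tv_{t+1}^\circ$ at every $t$. For any $\pi$, telescoping, $v_t^\circ\ge q^{f_t^\circ}$ and Lemma 4 give
$$\bar V^\pi-V^\circ\le V_{P^\circ}^\pi-V^\circ\le\sum_t\mathbb E_{\nu_t^{P^\circ,\pi}}\big[\bar{\mathcal T}_tv_{t+1}^\circ-q^{f_t^\circ}\big]\le T\sqrt{2\bar C\epsilon}.$$

### B.3. Proofs of intermediate results

We use one standard bound. If $\lambda>0$ and $|\lambda Z|\le1$, then $e^x\le1+x+x^2$ on $[-1,1]$ and Markov's inequality give, with probability at least $1-e^{-\ell}$,
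$$\mathbb E_nZ\le\mathbb EZ+\lambda\mathbb EZ^2+\ell/(\lambda n).\tag{5}$$

*Proof of Lemma 3.* On $\{w>0\}$, the variable $Z=(u+u')/2-\xi$ lies in $[-1,\Lambda]$, so $Z^2\le\Lambda+(\Lambda-1)Z$. Put $B=\mathbb E[Z\mid X]$. Since $\Gamma=wZ$ and $w\le1$,
$$\mathbb E\Gamma^2\le\Lambda\,\mathbb E[w^2+w|B|].$$
Apply (5) to $\pm\Gamma$ with $\lambda=1/(8\Lambda)$. With $\chi(x)=x+|x|/8$, this gives
$$\pm\mathbb E_n\Gamma\le\mathbb E\big[w\chi(\pm B)+w^2/8\big]+8\Lambda\ell/n.$$
Let $o_+=(u-\bar\xi)_+$ and $o_-=(\bar\xi-u')_+$. On $\{w>0\}$ we have $\pm B\le o_\pm-w/2$. Because $\chi$ is increasing and subadditive, the integrand is at most
$$\tfrac98o_\pm w-\tfrac5{16}w^2\le2o_\pm^2-\tfrac18w^2.\qquad∎$$

*Proof of Lemma 4.* Setting (M) is immediate from $\rho\ge\rho_z$. In setting (F), use $q^f-\bar{\mathcal T}v=b^f+(1-p)(h^f-\rho)$ and $(h^f-\rho)_+\le(h^f-\rho_{z^f})_+$. ∎

*Proof of Proposition 1.* Note that $\psi(y,z)\in[1-\Lambda,1]$ for $y,z\in[0,1]$.

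*Setting (M).* For $p'\in\Pi_t$, let $Z$ be its excess squared loss over $p_t$. Then $|Z|\le2$ and $\mathbb EZ=\mathbb E\sum_a(p'-p_t)^2(S_t,a)$, and Cauchy–Schwarz gives $\mathbb EZ^2\le8\,\mathbb EZ$. Apply (5) to $-Z$ with $\lambda=1/16$, for every $p'$. The empirical minimizer has $\mathbb E_nZ\le0$, so $\|\hat p_t-p_t\|^2\le32\ell/n$.

Apply Lemma 3 with $X=(S_t,A_t)$ for every $(t,f,g,v,p')$, and then take $p'=\hat p_t$. Here $\bar\xi=\hat pm+(1-\hat p)\rho_{z^f}$. Lemma 1 and $0\le m-\rho\le1$ give
$$\bar{\mathcal T}v-|\hat p-p|-(\rho-\rho_{z^f})\le\bar\xi\le\bar{\mathcal T}v+|\hat p-p|.$$
Therefore
$$2\|(q^f-\bar\xi)_+\|^2\le4\,\mathrm{over}_t(f;v)+128\ell/n,\qquad 2\|(\bar\xi-q^g)_+\|^2\le4\,\mathrm{under}_t(g;v)+128\ell/n.$$
Since $128+8\Lambda\le136\Lambda$, inequality (1) follows.

*Setting (F).* Apply Lemma 3 to each summand of $\hat L_t$. For the first, $X=(S_t,A_t)$, $\bar\xi=\rho_{z^f}\le\rho$ and $w_1=(h^f-h^g)_+$. For the second, $X=S_t$ and $w_2=\max_a(q^f-\tilde q)_+(S_t,a)$. At $(S_t,\tilde a)$ we have $\bar\xi=pm+(1-p)h^f$, and so
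$$q^f-\bar\xi=b^f,\qquad \bar\xi-\tilde q=-b^g+(1-p)(h^f-h^g)-(h^f-h^g)_+\le-b^g.$$
Also $(q^f-q^g)_+\le w_1+w_2$, so $D(f,g)\le2\mathbb Ew_1^2+2\mathbb Ew_2^2$. Adding the two applications gives (1).

The claim about $\mathcal V_0$ is Hoeffding's inequality. The total failure probability is at most $(2TN^4+TN+2N)e^{-\ell}$ in (M) and $(4TN^3+2N)e^{-\ell}$ in (F). Both are at most $\delta$. ∎

## Appendix C: Proofs of the lower bounds

Put $\alpha=(1+\Lambda^{-1})/2$ and $\beta=(1+\Lambda)/2$. These are the extreme density ratios allowed at propensity $1/2$. By Lemma 2, we may designate any $P\in\mathcal P$ as the true kernel.

### C.1. Proof of Theorem 2

*Construction.* Let $K=\lfloor T/2\rfloor$, $M=(n+1)^2$, $\varrho=4/C\le1/(2K)$, and
$$\Delta=\min\Big\{\frac1{16K},\ \frac1{108}\sqrt{\frac{C\Lambda d}n}\Big\},\qquad c_k=\frac12+\frac{(K+1-k)\Delta}4.$$
A problem is indexed by signs $\theta\in\{\pm1\}^{K\times d}$ and a labeling of the tags $x\in[M]$. A tag is *slow*, with $\lambda_x=1/(8K)$, or *fast*, with $\lambda_x=1/8$. Tags are observed and labels are not.

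The process starts in each of two absorbing zero-reward states with probability $1/4$. Otherwise it starts at $\mathrm{hub}(x)$, with $x$ uniform. There are $K$ rounds of two steps, followed by an idle step if $T$ is odd. Round $k$ proceeds as follows.

1. At $\mathrm{hub}(x)$, the action "enter" has propensity $\varrho$ and leads to a decision state $(i,x)$, with $i$ uniform on $[d]$. The other action leads to $\mathrm{wait}(x)$, from which both actions return to $\mathrm{hub}(x)$.
2. At $(i,x)$, action $a\in\{\pm1\}$ *fails* with observed probability $(\lambda_x-a\theta_{ki}\Delta)/\beta$ and *wins* with observed probability $\lambda_x/\alpha$. Otherwise it returns to $\mathrm{hub}(x)$. Failing pays $c_{k+1}-1/4$ and winning pays $c_{k+1}+1/4$. They lead to the two absorbing states respectively.

Returning to the hub at the end of round $K$ pays $1/2$. All other rewards are zero and all other propensities are $1/2$.

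*Values and classes.* The observed failure probability is at most $3/(16\beta)\le1/(1+\Lambda)$, and the winning probability is at most $1/4$. By backward induction, $c_{k+1}$ is the required quantile at a decision state, and Lemma 1 gives
$$q^*((i,x),a)=c_{k+1}+a\theta_{ki}\Delta/4.$$
At the hub, entering is worth $c_k$ and waiting is worth $c_{k+1}$.

Let $P^\star$ be the minimizing kernel at decision states, where it fails with probability $\lambda_x-a\theta_{ki}\Delta$ and wins with probability $\lambda_x$. Elsewhere let $P^\star=P^{\rm obs}$.

Neither $q^*$ nor the quantiles depend on the labels, and $v^*$ does not depend on $\theta$ either. Let $\mathcal F_t=\mathcal G_t$ consist of the robust solutions as $\theta$ varies. These classes have at most $2^d$ elements, and $\bar\epsilon=0$.

*Coverage.* In the data, $\mathrm{hub}(x)$ has mass at least $(1-\varrho)^K/(2M)\ge1/(4M)$ at every even time. So at the times they can occur, hub, decision, waiting and absorbing state-action pairs have respective data masses at least
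$$\frac{\varrho}{4M},\qquad\frac{\varrho}{8Md},\qquad\frac1{16M},\qquad\frac18.$$
Under any policy their masses are at most $1/(2M)$, $1/(2Md)$, $1/(2M)$ and $1$. Every ratio is at most $\max\{4/\varrho,8\}=C$.

*Loss.* Since $q_t^*=\mathcal T_t^{P^\star}v_{t+1}^*$, telescoping gives
$$\bar V^*-V_{P^\star}^\pi=\sum_t\mathbb E_{\nu_t^{P^\star,\pi}}[v_t^*-q_t^*],$$
and every integrand is nonnegative. Let $e_k(x)$ be the probability that $\pi$ plays $-\theta_{ki}$ at $(i,x)$ in round $k$, averaged over $i$. From $\mathrm{hub}(x)$, waiting loses $\Delta/4$ and entering loses $\Delta e_k(x)/2$.

A slow tag is absorbed with probability at most $5/(16K)$ per round. It therefore reaches each round with probability at least $1/2$, under any policy. With $x$ uniform,
$$\bar V^*-V_{P^\star}^\pi\ge\frac\Delta{16}\sum_k\mathbb E_x\big[\mathbb I[x\text{ slow}]\,e_k(x)\big].\tag{6}$$

*Information.* Draw all signs and labels independently and uniformly. Give every trajectory a tag, including those that start absorbed. With probability at least $1/2$, the $n$ sample tags and the tag in (6) are distinct. Condition on such tags.

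The label in (6) is now independent of $\theta$ and the data. With tags removed, the trajectories are independent draws from $\mathbb Q_\theta=(\mathbb Q_\theta^{\rm slow}+\mathbb Q_\theta^{\rm fast})/2$.

Let $\theta'$ flip the sign $\theta_{ki}$. For a path $\omega$, let $I(\omega)$ count its decision states in rounds other than $k$. The flip changes at most one factor in the probability of $\omega$, and by the same amount for both labels. Each other decision outcome is at most twice as likely for a slow tag as for a fast one, since a fast tag returns to the hub with probability at least $1/2$. Thus
$$|\mathbb Q_{\theta'}(\omega)-\mathbb Q_\theta(\omega)|\le2^{I(\omega)}\,|\mathbb Q_{\theta'}^{\rm fast}(\omega)-\mathbb Q_\theta^{\rm fast}(\omega)|.$$
Since $\mathbb Q_\theta\ge\mathbb Q_\theta^{\rm fast}/2$,
$$\chi^2(\mathbb Q_{\theta'}\|\mathbb Q_\theta)\le2\,\mathbb E_\theta^{\rm fast}\Big[4^I\big(d\mathbb Q_{\theta'}^{\rm fast}/d\mathbb Q_\theta^{\rm fast}-1\big)^2\Big].$$

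Draw the randomness of all rounds independently in advance. Ignoring absorption can only increase the integrand, and it makes the two factors independent. The first then has mean at most $(1+3\varrho)^K\le5$. The second has mean at most
$$\frac\varrho d\cdot\frac{4\Delta^2}{\beta^2}(16\beta+2)\le\frac{576\Delta^2}{C\Lambda d},$$
because a fast tag fails with probability at least $1/(16\beta)$ and returns with probability at least $1/2$.

The Kullback–Leibler divergence between the two samples is therefore at most $5760\,n\Delta^2/(C\Lambda d)\le1/2$. By Pinsker's inequality, any guess of $\theta_{ki}$ errs with probability at least $1/4$.

*Conclusion.* Each summand in (6) has expectation at least $\frac12\cdot\frac12\cdot\frac14$. The average loss is thus at least $K\Delta/256$, and $K\ge T/3$ gives the first claim.

An estimator in the classes guesses every sign. Its squared Bellman error at a decision step is at least $\Delta^2/(4C)$ times the fraction of wrong guesses in that round. That fraction has mean at least $1/8$. Hence the average of $\mathcal E(\hat q)$ is at least $\Delta^2/(96C)$, which gives the second claim. ∎

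### C.2. Proof of Theorem 3

Let $H=T-2$ and $\tau=1/(1+\Lambda)$, so that $2\gamma=1/2-\tau$. The behavior policy is uniform. The first action selects a branch $j\in\{0,1\}$. In each of the next $H$ steps, a counter $k$, initially zero, increases by one with observed probability $\tau$, regardless of the action. The state is $(j,k)$. The only reward is paid at the last step and recorded in the terminal state. Under $P^{\rm obs}$, every policy has density ratio at most $4$.

Put $\varphi(k)=(k/H-\tau-\gamma)_+$. By Hoeffding's inequality, the event that $\varphi$ vanishes at all $n$ final counts has probability at least $1-ne^{-2H\gamma^2}\ge0.99$.

The kernel that raises the increment probability to $\beta\tau=1/2$ belongs to $\mathcal P$, since $\alpha(1-\tau)=1/2$. Under it, Jensen's inequality gives $\mathbb E\varphi(k)\ge\gamma$.

*Parts (a) and (b).* In problem $j$, branch $j$ pays $1$ and the other branch pays $1-\varphi(k)$. Thus $\bar V^*=1$. Let the classes consist of the robust solutions of the two problems. The problems agree before the last step, so $\bar\epsilon=0$ in both.

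Their data laws are within total variation $0.01$. So in one of them, the learner selects the wrong branch with probability at least $0.495$. That branch has worst-case value at most $1-\gamma$, which proves (a) with $P^\star=P^{\rm obs}$.

For (b), let $P^\star$ raise the increment probability to $1/2$ on the wrong branch only. Maximin policies remain covered with coefficient $4$, and the wrong branch has true value at most $1-\gamma$.

*Part (c).* Take $P^\star=P^{\rm obs}$. Branch $1$ pays $1$. Branch $0$ pays $1-\gamma/2\pm\gamma/4$ with equal probabilities. Selecting branch $0$ therefore loses $\gamma/2$ against $\bar V^*=1$.

BZ's iteration minimizes the squared error against the pseudo-outcome
$$z+\alpha(Y-z)_+-\beta(z-Y)_+.$$
At the last step on branch $0$, this equals $q_{T-1}^*\pm\sigma$, where $\sigma=\alpha\gamma/4$.

Define $q_{T-1}'$ to be $q_{T-1}^*-\sigma/\sqrt n$ on branch $0$ and $1-\varphi(k)$ on branch $1$. Set $v_t'=\max_aq_t'$, and $q_t'=\bar{\mathcal T}_tv_{t+1}'$ for $t<T-1$. Let the class at time $t$ consist of $q_t^*$ and $q_t'$, each paired with the exact quantile for its own continuation. Then $\bar\epsilon=0$.

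Let $\zeta_i$ be the sign of the payoff noise in trajectory $i$, with $\zeta_i=0$ on branch $1$. When $\varphi$ vanishes on the sample, the last-step sum of squares of $q'$ minus that of $q^*$ is at most
$$\sigma^2\Big(1+\frac2{\sqrt n}\sum_i\zeta_i\Big).$$
The $\zeta_i$ are independent and centered, with variance $1/2$. By the central limit theorem, this expression is negative with probability tending to $\Phi(-1/\sqrt2)>1/5$.

Now fix $t<T-1$ and form the pseudo-outcomes from the fixed function $v_{t+1}'$. Let $\varepsilon_i$ be their residuals about $q_t'$, and let $d_i$ be $q_t^*-q_t'$ at observation $i$. The sum of squares of $q_t^*$ minus that of $q_t'$ is $\sum_i(d_i^2-2d_i\varepsilon_i)$.

On branch $0$, $\varepsilon_i=0$ and $d_i=\sigma/\sqrt n$. This branch contributes at least $\sigma^2/3$ whenever it holds a third of the trajectories, an event whose probability tends to one.

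On branch $1$, $v_{t+1}'$ is $1/H$-Lipschitz in $k$, because the backup is nonexpansive and commutes with shifts of the counter. Given the time-$t$ states and actions, the $\varepsilon_i$ are therefore independent and centered, with ranges at most $\Lambda/H$. For $s=2H^2/\Lambda^2$, Hoeffding's lemma gives $\mathbb E\exp\{s\sum(2d_i\varepsilon_i-d_i^2)\}\le1$, where the sum is over branch $1$. So this branch contributes $-\sigma^2/3$ or less with probability at most $\exp\{-2\sigma^2H^2/(3\Lambda^2)\}$.

A large $n_0$ forces both $n$ and $H$ to be large. A union bound over $t$ then shows that, with probability at least $1/10$, the iteration strictly prefers $q_t'$ at every step. Finally, $q_0'$ is at most $1-\gamma$ for branch $1$, and at least $1-3\gamma/4-\sigma/\sqrt n>1-\gamma$ for branch $0$. The greedy policy selects branch $0$. ∎
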